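# Dimension-free control of subgeometric variance decay for reversible component-wise samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider samplers whose single-site kernels are reversible and satisfy subgeometric drift and minorization conditions, uniformly in the other coordinates. Interactions are bounded and summable, but need not be small. If the exact Gibbs sampler has a spectral gap, then the variance of functions with square-summable influences decays with constants independent of the dimension. The gap is also necessary. In integrated form we obtain the single-site rate for every drift function. At a fixed time we obtain it, up to a factor 4 in time, except for rates close to $1/t$. A similar bound confirms, at high temperature, an exponent conjectured by Roberto for heavy-tailed spin systems, with a logarithmic loss at one value.

**Key words** Quantitative bounds of convergence, subgeometric ergodicity, drift conditions, Metropolis-within-Gibbs, Glauber dynamics, heavy tails.

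## 1 Introduction

A component-wise sampler for a distribution $\mu$ on a product space $\mathsf X^S$ moves one coordinate $i\in S$ at a time. It uses a kernel $P_i^\theta$ that depends on the value $\theta$ of the other coordinates. This paper asks what subgeometric ergodicity of these kernels implies for the whole sampler when $N=|S|$ is large.

For one kernel, a drift condition
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C},$$
with $\phi$ concave and $\mathcal C$ small, gives convergence at a rate $r_\phi$ determined by $\phi$ [9]. Andrieu and Fort [1] made the bounds explicit, and hence uniform over a family $\{P_\theta\}$. Applying such a result to the whole sampler requires a small set in $\mathsf X^S$, whose minorization constant is typically exponentially small in $N$.

In the geometric case one can instead compare with the exact Gibbs sampler. If that sampler has a spectral gap, and the kernels $P_i^\theta$ have a common gap, then the product of the two is a lower bound for the gap of the component-wise sampler [13]. In the subgeometric case the same comparison gives a weak Poincaré inequality whose remainder is multiplied by $N$. For arbitrary bounded functions this loss is unavoidable, even for independent coordinates [6].

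One may hope to avoid it for functions of a few coordinates and for averages over coordinates. The difficulty is that some coordinates are always far in the tails and move slowly, and the interaction passes their influence on to the others. For polynomial rates, the best bound we know is due to Roberto [14]. It concerns diffusions on $\mathbb Z^d$ and loses a factor $t^{d+\varepsilon}$, which he conjectured to be spurious.

We make three assumptions:

- the kernels $P_i^\theta$ are reversible and satisfy drift and minorization conditions uniformly in $(i,\theta)$;
- the interactions are bounded and summable;
- the exact Gibbs sampler has a spectral gap.

Let $\mathbf P_t$ be the semigroup of the sampler, with time measured in sweeps. Let $\delta_i(f)$ be the oscillation of $f$ in coordinate $i$. We prove that, for every $\phi$,
$$\int_0^t\operatorname{Var}_\mu(\mathbf P_sf)\,ds\le K\Big(1+\int_0^t\frac{ds}{r_\phi(s)}\Big)\sum_i\delta_i(f)^2. \tag{1.1}$$
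When $r_\phi(t)$ grows sufficiently faster or sufficiently slower than $t$, we also prove
$$\operatorname{Var}_\mu(\mathbf P_tf)\le \frac{K}{r_\phi(t/4)}\sum_i\delta_i(f)^2 . \tag{1.2}$$
The constants do not depend on $N$. The bound (1.2) covers logarithmic rates, stretched exponential rates and every power $t^a$ with $a\ne1$. For $a=1$ we obtain it only up to a logarithm.

There is no smallness condition on the interaction and no condition on the geometry. Lattices, trees, expanders and mean-field models are treated together. Under the first two assumptions, the gap of the Gibbs sampler is necessary as well as sufficient for the slightly stronger bounds of Section 3. All our bounds are in $L^2(\mu)$. We do not obtain total variation bounds from a fixed initial point.

Section 2 gives the hypotheses. Section 3 states the results, first for polynomial rates and then in general. It also contains two applications, including Roberto's conjecture at high temperature, and a comparison with earlier work. The proofs are in Section 4.

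## 2 Hypotheses and definitions

Let $S$ be finite and $\mathsf X$ be Polish. Let $\mu$ be a probability on $\mathsf X^S$ with a positive density with respect to a product measure. For $\theta\in\mathsf X^{S\setminus\{i\}}$, let $\pi_i^\theta$ be the conditional law of coordinate $i$. Let $P_i^\theta$ be a $\pi_i^\theta$-reversible kernel on $\mathsf X$, measurable in $\theta$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. The operator $P_i$ applies $P_i^\theta$ to coordinate $i$, and $E_i$ integrates that coordinate against $\pi_i^\theta$. Set
$$L=\sum_i(P_i-I),\qquad \mathbf P_t=e^{tL},\qquad \mathcal E(f)=-\langle f,Lf\rangle,$$
$$\Delta_i=I-E_i,\qquad \mathcal G=\sum_i\Delta_i,\qquad \mathcal D(f)=\langle f,\mathcal Gf\rangle=\sum_i\|\Delta_if\|^2 .$$
Thus $-\mathcal G$ generates the exact Gibbs sampler. The lazy random-scan kernel is $I+L/(2N)$. By the spectral theorem, the variance after $n$ of its steps is at most $\operatorname{Var}_\mu(\mathbf P_{n/(2N)}f)$, so our bounds apply to it too.

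**A1** There exist $V:\mathsf X\to[1,\infty)$, a set $\mathcal C$, a probability $\nu$, an integer $m\ge1$ and $b,\epsilon>0$ such that, for all $i$ and $\theta$,

(i) $P_i^\theta V\le V-\phi\circ V+b\mathbf 1_{\mathcal C}$;

(ii) $(P_i^\theta)^m(x,\cdot)\ge\epsilon\nu$ for $x\in\mathcal C$.

Here $\phi:[1,\infty)\to(0,\infty)$ is concave, non-decreasing and differentiable, $\phi(v)/v$ is non-increasing, and $\phi'(v)\to0$.

**A2** $\sup_{\mathcal C}V<\infty$.

**A3** There exist $\kappa_{ij}=\kappa_{ji}\ge0$, with $\sum_{j\ne i}\kappa_{ij}\le\kappa$ for all $i$, such that whenever $\theta$ and $\theta'$ differ only at $j$,

(i) $\pi_i^\theta\le e^{\kappa_{ij}}\pi_i^{\theta'}$;

(ii) $P_i^\theta(x,B)\le e^{\kappa_{ij}}P_i^{\theta'}(x,B)$ for all $x$ and all Borel sets $B\not\ni x$.

**A4** There exists $\gamma\in(0,1]$ such that $\gamma\operatorname{Var}_\mu(f)\le\mathcal D(f)$ for all $f\in L^2(\mu)$.

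If $\mu\propto\exp\{-\sum_{i<j}J_{ij}(x_i,x_j)\}\prod_i\pi_i(dx_i)$, then A3(i) holds with $\kappa_{ij}=4\|J_{ij}\|_\infty$. For Metropolis–Hastings kernels whose proposals do not depend on $\theta$, A3(i) implies A3(ii) after doubling the $\kappa_{ij}$.

If $\kappa<1$, Dobrushin's condition holds and gives A4 with $\gamma=1-\kappa$ [16]. We do not assume $\kappa<1$.

We first collect some consequences of A1. The derivation of (2.3) is the standard passage from a Lyapunov function to a weighted Poincaré inequality [5, 8]. Define $H(v)=\int_1^vds/\phi(s)$.

**Proposition 2.1.** *Assume A1 and write $P=P_i^\theta$, $\pi=\pi_i^\theta$. For $v\ge1$,*
$$P(V\wedge v)\le V\wedge v-\phi(V)\mathbf 1_{\{V<v\}}+b\mathbf 1_{\mathcal C}. \tag{2.1}$$
*Moreover,*
$$\pi(\phi\circ V)\le b,\qquad \nu\le\frac{b}{\epsilon\phi(1)}\,\pi, \tag{2.2}$$
*and for $g\in L^2(\pi)$,*
$$\pi\Big(\frac{(g-\nu(g))^2}{1+H\circ V}\Big)\le\Big(1\vee\frac1{\phi(1)}\Big)\Big(1+\frac{2mb}{\epsilon}\Big)\,\pi\big(g(g-Pg)\big). \tag{2.3}$$

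*Proof.* Inequality (2.1) follows from A1(i) on $\{V<v\}$ and is trivial elsewhere. Integrating it and letting $v\to\infty$ gives $\phi(1)\le\pi(\phi\circ V)\le b\pi(\mathcal C)$. Since $\pi=\pi P^m\ge\epsilon\pi(\mathcal C)\nu$, we get (2.2).

For (2.3), assume $\nu(g)=0$ and put $e=\pi(g(g-Pg))$. By Jensen's inequality, A1(ii), and $1-s^m\le m(1-s)$ on $[-1,1]$,
$$\epsilon\,\pi(\mathbf 1_{\mathcal C}g^2)\le\iint\pi(dx)P^m(x,dy)(g(x)-g(y))^2\le2me .$$
Next, $2g(x)g(y)\le g(x)^2V(y)/V(x)+g(y)^2V(x)/V(y)$. Reversibility therefore gives $\pi(gPg)\le\pi(g^2PV/V)$, and A1(i) yields
$$\pi\big(g^2\phi(V)/V\big)\le e+b\,\pi(\mathbf 1_{\mathcal C}g^2).$$
Finally, $v/\phi(v)\le H(v)+1/\phi(1)$. $\square$

## 3 Main results

### 3.1 Notations

Set $R=H^{-1}$ and $r_\phi=\phi\circ R=R'$. A *rate* is a positive, non-decreasing, log-concave $C^1$ function $r$ on $[0,\infty)$ with $r'/r\to0$. The function $r_\phi$ is a rate, since $r_\phi'/r_\phi=\phi'\circ R$.

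To cover unbounded functions, we fix an envelope $w:\mathsf X\to[1,\infty)$. The main case is $w=1$. Write $V_i=V(x_i)$, $w_i=w(x_i)$ and $\mathcal C_i=\{x_i\in\mathcal C\}$. For $f\in L^2(\mu)$, define the total influence
$$\mathcal I(f)=\sum_i\mathcal I_i(f),\qquad \mathcal I_i(f)=\operatorname*{ess\,sup}\frac{\mu\big((\Delta_if)^2\,\big|\,x_i\big)}{w_i}.$$
We always have $\mathcal I(f)\le\sum_i\delta_i(f)^2$. Thus $\mathcal I(f)$ is bounded independently of $N$ for a bounded function of a fixed number of coordinates, and for $N^{-1/2}\sum_ig(x_i)$ with $g$ bounded.

The bounds are expressed through
$$\beta(t)=\max_i\mu\Big(w_i\Big(1\wedge\frac{V_i}{R(t)}\Big)\Big).$$
Since $1\wedge(V/v)\le\phi(V)/\phi(v)$, (2.2) gives
$$\beta(t)\le b/r_\phi(t)\qquad\text{when } w=1. \tag{3.1}$$
More generally, suppose that $\Psi_1(x)\Psi_2(y)\le x+y$, as in [1], and that $w=\Psi_2(\phi\circ V)\ge1$. Then $\beta\le2b/\Psi_1(r_\phi)$. Knowledge of the tails of $\mu$ can give a better bound on $\beta$.

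We assume $\beta(0)<\infty$. Unless stated otherwise, $K$ denotes a finite constant, changing from line to line. It depends only on $\phi(1),b,m,\epsilon,\sup_{\mathcal C}V,\kappa$ and an upper bound for $\beta(0)$. **No constant depends on $N$.**

### 3.2 Dimension-free bounds for polynomial rates

**Theorem 3.1.** *Assume A1–A4 with $\phi(v)=cv^{1-\alpha}$, $0<\alpha<1$. Let $0<a\le1/\alpha-1$ and $w=V^{1-(1+a)\alpha}$. There exists $K'$, depending only on $a,\alpha,c,b,m,\epsilon,\sup_{\mathcal C}V,\kappa,\gamma$, such that for all $f$ and all $t\ge0$,*
$$\operatorname{Var}_\mu(\mathbf P_tf)\le K'\,\mathcal I(f)\times\begin{cases}(1+t)^{-a},&a\ne1,\\ (1+t)^{-1}\log(2+t),&a=1.\end{cases}$$

This is the same balance between envelope and rate as for a single chain in [1, Section 3.2]. For $a=1/\alpha-1$ the envelope is $w=1$ and the rate is $r_\phi$.

### 3.3 Dimension-free bounds for subgeometric rates

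The integrated bound holds for every $\phi$.

**Theorem 3.2.** *Assume A1–A4. For all $f$ and all $t>0$,*
$$\int_0^t\operatorname{Var}_\mu(\mathbf P_sf)\,ds\le\frac{K}{\gamma^2}\Big(1+\int_0^t\beta(s)\,ds\Big)\mathcal I(f).$$

For the stationary sampler $(X_s)$, the variance of $t^{-1}\int_0^tf(X_s)ds$ is at most $4/t$ times the left-hand side. Theorem 3.2 thus bounds the Monte Carlo error independently of the dimension.

**Theorem 3.3.** *Assume A1–A4, and let $r$ be a rate with $\beta\le1/r$. Suppose that either*
$$\text{(a)}\quad\int_1^\infty\frac{dt}{\sqrt{t\,r(t)}}<\infty,\qquad\text{or}\qquad\text{(b)}\quad\sup_{t\ge1}\frac{r(t)}t\int_0^t\frac{ds}{r(s)}<\infty .$$
*There exists $K'$, depending only on $r$, $\gamma$ and the parameters of $K$, such that for all $f$ and all $t\ge0$,*
$$\operatorname{Var}_\mu(\mathbf P_tf)\le\frac{K'}{r(t/4)}\,\mathcal I(f).$$

By (3.1), these theorems contain (1.1) and (1.2). The next result shows that A4 is necessary, even for a bound at a single time.

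**Theorem 3.4.** *Assume A3(i) and take $w=1$. Suppose that, for some $t_0\ge0$ and $K_0>0$,*
$$\operatorname{Var}_\mu(\mathbf P_{t_0}f)\le K_0\,\mathcal I(f)\qquad\text{for all } f.$$
*Then A4 holds with $\gamma=\min\{1/2,\ c_\kappa/(K_0+4t_0)\}$, where $c_\kappa>0$ depends only on $\kappa$.*

### 3.4 Two applications

**Independence-within-Gibbs.** Let $\sigma:\mathsf X\to\{-1,1\}$ take both values with positive probability under a law $\pi$. Let
$$\mu(dx)\propto\exp\Big\{\sum_{i<j}J_{ij}\sigma(x_i)\sigma(x_j)\Big\}\prod_i\pi(dx_i).$$
Update each site by an independence sampler with proposal $q$. Assume that $\omega=d\pi/dq$ is positive and that $\pi(\omega^a)<\infty$ for some $a>0$. Then A3 holds with $\kappa_{ij}=4|J_{ij}|$.

A move from $x$ to $y$ is accepted with probability at least $c(1\wedge\omega(y))/(1\vee\omega(x))$, where $c$ depends only on $\kappa$. For $V=(1\vee\omega)^{1+a}$ this gives
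$$P_i^\theta V\le V-c'V^{a/(1+a)}+q(V).$$
Hence A1–A2 hold with $\alpha=1/(1+a)$, $m=1$ and a level set $\mathcal C$ of $V$.

The functions of $(\sigma(x_i))_i$ form an invariant subspace for $\mathcal G$. On this subspace, $-\mathcal G$ is the heat-bath generator of an Ising model. On the orthogonal complement, the Efron–Stein inequality given the spins yields $\|f\|^2\le\mathcal D(f)$. So A4 holds with $\gamma$ equal to the minimum of $1$ and the Ising gap.

For $0\le J_{ij}\le J$ on graphs of maximal degree $D$, that gap is bounded below whenever $(D-1)\tanh J<1$ [12, Theorem 1]. Theorem 3.1 therefore applies on all these graphs, for every $a>0$, up to the uniqueness threshold of the tree.

**Heavy-tailed interacting diffusions.** Let $a>0$. Let $U:\mathbb R\to(0,\infty)$ be convex and $C^1$, and suppose that $\pi_0(du)\propto U(u)^{-(1+2a)}du$ is a probability. Let $J$ be bounded, with two bounded derivatives, and fix a range $\ell$. For finite $S\subset\mathbb Z^d$ and fixed coordinates outside $S$, set
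$$\mu(dx)\propto\exp\Big\{-\eta\sum_{0<|i-j|\le\ell,\ \{i,j\}\cap S\ne\emptyset}J(x_i-x_j)\Big\}\prod_{i\in S}\pi_0(dx_i).$$
Now let $\mathbf P_t$ be the diffusion semigroup with Dirichlet form $\mathcal E(f)=\sum_i\mu((\partial_if)^2)$, and take $w=1$. This is the model of [14] at temperature $1/\eta$. The parameter $\alpha$ of that paper is our $2a$.

**Theorem 3.5.** *There exist $\eta_0>0$ and $K'$, depending only on $a,U,J,\ell,d$, with the following property. For $0\le\eta\le\eta_0$, the inequality of Theorem 3.1 holds with $w=1$, for every finite $S$ and every boundary condition. It also holds in infinite volume for smooth local $f$ that are bounded and have bounded derivatives, with $\sum_i\delta_i(f)^2$ in place of $\mathcal I(f)$. For $U(u)=\sqrt{1+u^2}$, the exponent $a$ cannot be improved.*

### 3.5 Earlier works on component-wise samplers and heavy-tailed spin systems

- *Andrieu and Fort (2005); Andrieu, Fort and Vihola (2015).* The bounds of [1, 2] hold in weighted total variation, from any initial point and without reversibility. In these respects they are stronger than ours. They require minorization of the chain being studied, whereas we require it for one coordinate only.

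- *Qin, Ju and Wang; Ascolani, Roberts and Zanella.* The papers [13, 4] compare component-wise and exact Gibbs samplers through spectral gaps and conductances. The gap comparison needs nothing like A3, but it gives no information when the single-site gaps vanish.

- *Weak Poincaré inequalities.* These are the usual tool for subgeometric $L^2$ rates [15, 3]. Gao, Roberts and Wang [10] apply them to deterministic-scan Metropolis-within-Gibbs with two components. With the global oscillation as remainder, they do not tensorize [6].

- *Bobkov and Zegarlinski; Roberto.* The papers [7, 14] treat diffusions on $\mathbb Z^d$. Under a strong mixing condition, Roberto obtains the correct exponent for stretched exponential rates. For the model of Theorem 3.5 he obtains $t^{-a+d(1+\varepsilon)}$ [14, Theorem 8], which gives no decay when $a\le d$. He conjectures the rate $t^{-a}$ [14, Remark 9]. Theorem 3.5 proves it for $a\ne1$, and up to a logarithm for $a=1$. It does so at sufficiently high temperature, and does not cover the whole strong mixing regime.

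- *Gloria, Neukamm and Otto (2015).* The scheme behind Theorem 3.3(a) comes from stochastic homogenization [11]. One bounds the variance by single-site differences, applies Duhamel's formula to them, and absorbs the commutator by the dissipation. In [11] the decay is supplied by heat kernel estimates. Here it is supplied by the drift condition, and this is where uniformity in $\theta$ matters.

## 4 Proofs

### 4.1 The resampling technique

Let $x^{i\to z}$ denote $x$ with coordinate $i$ replaced by $z$. We resample that coordinate from the minorizing measure:
$$A_iF(x)=\int F(x^{i\to z})\,\nu(dz),\qquad D_i=I-A_i .$$
By (2.2),
$$\mu(A_iF)\le K\mu(F)\qquad\text{for } F\ge0. \tag{4.1}$$
Since $\Delta_i=\Delta_iD_i$ and $D_i=D_i\Delta_i$, it follows that
$$\|\Delta_iF\|\le\|D_iF\|\le K\|\Delta_iF\|. \tag{4.2}$$
By A3(i), $\pi_i^\theta$ is at most $e^\kappa$ times the $i$-th marginal of $\mu$. Hence, if $g\ge0$ depends only on $x_i$ and $Z\ge0$ does not depend on $x_i$,
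$$\mu(gZ)\le e^\kappa\mu(g)\mu(Z). \tag{4.3}$$

The upper bounds use the dynamics only through the following proposition.

**Proposition 4.1.** *Assume A1–A3 and let $F\in L^2(\mu)$.*

*(a) There exist functions $Z_i$, with $Z_i$ not depending on $x_i$, such that*
$$|(LA_i-A_iL)F|\le Z_i,\qquad\sum_i\|Z_i\|^2\le K\mathcal E(F).$$
*The same holds with $(\mathcal G,\mathcal D)$ in place of $(L,\mathcal E)$.*

*(b) $\sum_i\mu\big((D_iF)^2/(1+H(V_i))\big)\le K\mathcal E(F)$.*

*(c) For all $i$ and $v\ge1$,*
$$2\langle(V_i\wedge v)F,LF\rangle\le\mu\big(\{b\mathbf 1_{\mathcal C_i}-\phi(V_i)\mathbf 1_{\{V_i<v\}}\}F^2\big).$$

*Proof.* (a) Write $x_{-j}$ for the coordinates other than $j$, and put
$$\Gamma_j(x)=\int P_j^{x_{-j}}(x_j,du)\,\big(F(x^{j\to u})-F(x)\big)^2 .$$
Then $\sum_j\mu(\Gamma_j)=2\mathcal E(F)$. Let $L_j=P_j-I$. For $j\ne i$, with $y=x^{i\to z}$,
$$(L_jA_i-A_iL_j)F(x)=\int\nu(dz)\int\big(P_j^{x_{-j}}-P_j^{y_{-j}}\big)(x_j,du)\,\big(F(y^{j\to u})-F(y)\big).$$
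The integrand vanishes at $u=x_j$. By A3(ii), the absolute value is therefore at most $(e^{\kappa_{ij}}-1)A_i\sqrt{\Gamma_j}$. Also $L_iA_iF=0$ and $|A_iL_iF|\le A_i\sqrt{\Gamma_i}$. Take
$$Z_i=A_i\Big(\sqrt{\Gamma_i}+e^\kappa\sum_{j\ne i}\kappa_{ij}\sqrt{\Gamma_j}\Big).$$
The Cauchy–Schwarz inequality and (4.1) give $\|Z_i\|^2\le K\mu(\Gamma_i+\sum_{j\ne i}\kappa_{ij}\Gamma_j)$, and we sum over $i$. The argument applies to $P_j=E_j$ as well, using only A3(i) and (4.1).

(b) Integrate (2.3) over $\theta$ and sum over $i$.

(c) We have $2F\,LF\le L(F^2)$. By reversibility, the left-hand side is at most $\mu(F^2L(V_i\wedge v))$. Now apply (2.1). $\square$

### 4.2 Proofs of Theorems 3.1 to 3.4

#### 4.2.1 Preliminary lemmas

The first two lemmas treat fast rates.

**Lemma 4.2.** *Assume A1–A4. For $t\ge0$,*
$$\sqrt{\gamma\operatorname{Var}_\mu(\mathbf P_tf)}\le K\sqrt{\beta(t)\mathcal I(f)}+K\int_0^t\sqrt{\beta(t-s)\,\mathcal E(\mathbf P_sf)}\,ds .$$

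The constant in front of the integral need not be small. The integral can still be absorbed, because it involves the derivative of the variance.

**Lemma 4.3.** *Let $A>0$ and let $r$ be a rate satisfying condition (a) of Theorem 3.3. Let $y\ge0$ be continuous and non-increasing on $[0,\infty)$, and $C^1$ on $(0,\infty)$. Suppose that*
$$\sqrt{y(t)}\le\frac A{\sqrt{r(t)}}+A\int_0^t\sqrt{\frac{-y'(s)}{r(t-s)}}\,ds,\qquad t\ge0. \tag{4.4}$$
*Then $\sup_tr(t/4)y(t)$ is bounded by a constant depending only on $A$ and $r$.*

The next two lemmas concern the exact Gibbs sampler. The first bounds the influence of a coordinate on rare events, for solutions of the Poisson equation.

**Lemma 4.4.** *Assume A3(i). For $u\in L^2(\mu)$ there exist numbers $s_i(u)\ge0$ with $\sum_is_i(u)^2\le K\mathcal D(u)$, where $K$ depends only on $\kappa$, such that for every event $B$ depending only on $x_i$,*
$$\Big(\|\mathbf 1_B\Delta_iu\|^2+\sum_{j\ne i}\|\Delta_j(\mathbf 1_B\Delta_iu)\|^2\Big)^{1/2}\le\|\mathbf 1_B\Delta_i\mathcal Gu\|+\sqrt{\mu(B)}\,s_i(u).$$

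The second is an analogue of the $L^2$ bound for the divergence operator in Malliavin calculus.

**Lemma 4.5.** *Assume A1–A3. For $g$ and $k_i$, $i\in S$, in $L^2(\mu)$,*
$$\Big|\sum_i\langle k_i,D_ig\rangle\Big|\le K\|g\|\Big(\sum_i\big\{\|k_i\|^2+\mathcal D(k_i)\big\}\Big)^{1/2}.$$

#### 4.2.2 Conclusion

In the upper bounds we may assume $\mu(f)=0$ and $0<\mathcal I(f)<\infty$. By A4,
$$\gamma\|f\|^2\le\mathcal D(f)\le\beta(0)\,\mathcal I(f). \tag{4.5}$$

*Proof of Theorem 3.2.* By A4 there is a centred $u$ with $\mathcal Gu=f$, and $\mathcal D(u)\le\|f\|^2/\gamma$. Put $c_i=(\sqrt{\mathcal I_i(f)}+s_i(u))^2$. By (4.5),
$$\sum_ic_i\le K\gamma^{-2}\mathcal I(f).$$
Since $w\ge1$, Lemma 4.4 gives, for every event $B$ depending only on $x_i$,
$$\|\mathbf 1_B\Delta_iu\|^2+\mathcal D(\mathbf 1_B\Delta_iu)\le2c_i\,\mu(w_i\mathbf 1_B). \tag{4.6}$$
In particular, $\mu((\Delta_iu)^2\mid x_i)\le2c_iw_i$.

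Let $g\in L^2(\mu)$. Since $A_ig$ does not depend on $x_i$,
$$\langle f,g\rangle=\sum_i\langle\Delta_iu,D_ig\rangle .$$
We split each term according to $B_i=\{H(V_i)>t\}$. Note that $\mu(w_i\mathbf 1_{\{H(V_i)>s\}})\le\beta(s)$ for every $s\ge0$. Lemma 4.5 and (4.6) give
$$\Big(\sum_i\langle\mathbf 1_{B_i}\Delta_iu,D_ig\rangle\Big)^2\le K\beta(t)\|g\|^2\sum_ic_i .$$
The Cauchy–Schwarz inequality and Proposition 4.1(b) give
$$\Big(\sum_i\langle\mathbf 1_{B_i^c}\Delta_iu,D_ig\rangle\Big)^2\le K\mathcal E(g)\sum_ic_i\,\mu\big(w_i\{1+H(V_i)\wedge t\}\big)\le K\mathcal E(g)\Big(1+\int_0^t\beta\Big)\sum_ic_i .$$
As $t\beta(t)\le\int_0^t\beta$, we obtain
$$\langle f,g\rangle^2\le K\gamma^{-2}\mathcal I(f)\Big(1+\int_0^t\beta\Big)\big(\mathcal E(g)+t^{-1}\|g\|^2\big).$$
Take $g=(t^{-1}-L)^{-1}f$, so that the last factor equals $\langle f,g\rangle$. The theorem follows, because
$$\langle f,g\rangle=2\int_0^\infty e^{-2s/t}\|\mathbf P_sf\|^2ds\ge2e^{-2}\int_0^t\|\mathbf P_sf\|^2ds .\qquad\square$$

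*Proof of Theorem 3.3.* Under (a), put $y(t)=\operatorname{Var}_\mu(\mathbf P_tf)/\mathcal I(f)$. Then $-y'(t)=2\mathcal E(\mathbf P_tf)/\mathcal I(f)$. Lemma 4.2 gives (4.4) with $A=K/\sqrt\gamma$, and Lemma 4.3 applies.

Under (b), use (4.5) for $t\le1$. For $t\ge1$, the variance is non-increasing, so Theorem 3.2 gives
$$\operatorname{Var}_\mu(\mathbf P_tf)\le\frac{K}{\gamma^2t}\Big(1+\int_0^t\frac{ds}{r(s)}\Big)\mathcal I(f). \tag{4.7}$$
By (b), this is at most $K'\mathcal I(f)/r(t)$. $\square$

*Proof of Theorem 3.1.* Here $R(t)=(1+c\alpha t)^{1/\alpha}$. Since $1\wedge s\le s^{a\alpha}$, (2.2) gives $\beta(t)\le(b/c)(1+c\alpha t)^{-a}$. Condition (a) holds if $a>1$, and condition (b) holds if $a<1$. For $a=1$, use (4.5) and (4.7), neither of which requires (b). $\square$

*Proof of Theorem 3.4.* We have $\mathcal E\le2\mathcal D\le2\mathcal I$ and $\operatorname{Var}_\mu(f)\le\operatorname{Var}_\mu(\mathbf P_{t_0}f)+2t_0\mathcal E(f)$. Hence
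$$\operatorname{Var}_\mu(f)\le(K_0+4t_0)\,\mathcal I(f).$$
Let $u$ be centred and lie in the spectral subspace of $\mathcal G$ for $[0,\lambda]$, where $\lambda\le1/2$. Apply Lemma 4.4 to $u,\mathcal Gu,\mathcal G^2u,\dots$ in turn. Since $\|\mathcal G^nu\|\to0$,
$$\|\mathbf 1_B\Delta_iu\|\le\sqrt{\mu(B)}\sum_{n\ge0}s_i(\mathcal G^nu)$$
for every event $B$ depending only on $x_i$. By Minkowski's inequality,
$$\sqrt{\mathcal I(u)}\le K\sum_{n\ge0}\sqrt{\mathcal D(\mathcal G^nu)}\le2K\sqrt\lambda\,\|u\|,$$
where $K$ depends only on $\kappa$. Thus $u=0$ whenever $4K^2(K_0+4t_0)\lambda<1$. $\square$

#### 4.2.3 Proof of the lemmas

*Proof of Lemma 4.2.* Fix $i$, and set
$$Q_s=e^{s(L-b\mathbf 1_{\mathcal C_i})},\qquad W_s=1\wedge\frac{V_i}{R(s)} .$$
We first show that
$$\|Q_tG\|^2\le\mu(W_tG^2),\qquad G\in L^2(\mu). \tag{4.8}$$
Let $0<s<t$, $v=R(t-s)$ and $G_s=Q_sG$. Use Proposition 4.1(c), together with $V_i\wedge v\ge1$ and $R'=\phi\circ R$. The right derivative of $s\mapsto\mu(W_{t-s}G_s^2)$ is then at most
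$$\mu\Big(\Big\{\frac{V_i\phi(v)}{v^2}-\frac{\phi(V_i)}v\Big\}\mathbf 1_{\{V_i<v\}}G_s^2\Big).$$
This is non-positive because $\phi(v)/v$ is non-increasing. Since $W_0=1$, (4.8) follows.

Now let $F_s=\mathbf P_sf$. We have
$$\partial_sD_iF_s=(L-b\mathbf 1_{\mathcal C_i})D_iF_s+Y_{i,s},\qquad Y_{i,s}=b\mathbf 1_{\mathcal C_i}D_iF_s+(LA_i-A_iL)F_s .$$
Duhamel's formula and (4.8) give
$$\|D_iF_t\|\le\mu\big(W_t(D_if)^2\big)^{1/2}+\int_0^t\mu\big(W_{t-s}Y_{i,s}^2\big)^{1/2}ds. \tag{4.9}$$

For the first term, write $D_if=\Delta_if-A_i\Delta_if$. The definition of $\mathcal I_i$, together with (4.1) and (4.3), gives
$$\mu\big(W_t(D_if)^2\big)\le K\beta(t)\mathcal I_i(f).$$

For the second term, note that $1/R(s)\le\mu(W_s)\le\beta(s)$. By A2, $W_s\le K\beta(s)$ on $\mathcal C_i$. Let $Z_{i,s}$ be given by Proposition 4.1(a) for $F_s$. By (4.3),
$$\mu(W_{t-s}Y_{i,s}^2)\le K\beta(t-s)\big(\|\mathbf 1_{\mathcal C_i}D_iF_s\|^2+\|Z_{i,s}\|^2\big).$$
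By A2 and Proposition 4.1(a)–(b), the sum of these terms over $i$ is at most $K\beta(t-s)\mathcal E(F_s)$.

Take the $\ell^2$ norm over $i$ in (4.9) and use Minkowski's inequality. By A4 and (4.2), $\gamma\operatorname{Var}_\mu(F_t)\le\sum_i\|D_iF_t\|^2$, which gives the lemma. $\square$

*Proof of Lemma 4.3.* Put $\rho(t)=r(t/4)$ and $\lambda(t)=(\rho'/\rho)(3t/4)$. By (a), $\sum_k(2^k/\rho(2^k))^{1/2}<\infty$, and hence $\int_0^\infty1/\rho<\infty$. Also $\lambda(t)>0$ and $\lambda(t)\to0$. Choose an integer $l$, then $T>0$, then $t_0\ge4T$, so that each of
$$\sum_{k\ge l}\Big(\frac{2^k}{\rho(2^k)}\Big)^{1/2},\qquad\Big(2\int_T^\infty\frac{dz}{\rho(z)}\Big)^{1/2},\qquad\sup_{t\ge t_0}\Big(\frac{T(e^{\lambda(t)T}-1)}{r(0)}\Big)^{1/2}$$
is at most $1/(6A)$. Note that $y(0)\le A^2/r(0)$.

Let $M$ be the maximum of $\rho y$ on an arbitrary interval $[0,t_1]$, attained at $t$. If $t\le t_0$, then $M\le\rho(t_0)y(0)$. Suppose that $t>t_0$ and write $\lambda=\lambda(t)$. By maximality and log-concavity,
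$$y(t-z)\le e^{\lambda z}y(t),\qquad0\le z\le t/4. \tag{4.10}$$
We split the integral in (4.4) into three parts.

*(i) The range $s\le3t/4$.* Here $r(t-s)\ge\rho(t)$. Apply the Cauchy–Schwarz inequality on $[0,2^l]$ and on the following dyadic intervals. This part is at most
$$\frac1{\sqrt{\rho(t)}}\Big(\sqrt{2^ly(0)}+\sum_{k\ge l,\ 2^k\le t}\sqrt{2^ky(2^k)}\Big)\le\sqrt{\frac{2^ly(0)}{\rho(t)}}+\frac{\sqrt{y(t)}}{6A},$$
since $y(2^k)\le\rho(t)y(t)/\rho(2^k)$.

*(ii) The range $t-s\le T$.* By Cauchy–Schwarz and (4.10), this part is at most
$$\big(T\{y(t-T)-y(t)\}/r(0)\big)^{1/2}\le\sqrt{y(t)}/(6A).$$

*(iii) The range $T\le z=t-s\le t/4$.* Integration by parts and (4.10) give
$$\int_0^{t/4}e^{-2\lambda z}\{-y'(t-z)\}\,dz\le2y(t).$$
Since $[z,3z]\subset[0,3t/4]$, log-concavity gives $e^{2\lambda z}\le\rho(3z)/\rho(z)\le r(z)/\rho(z)$. By Cauchy–Schwarz, this part is at most
$$\Big(2y(t)\int_T^{t/4}\frac{e^{2\lambda z}}{r(z)}\,dz\Big)^{1/2}\le\frac{\sqrt{y(t)}}{6A}.$$

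Inserting the three bounds in (4.4) yields $\sqrt M\le2A(1+\sqrt{2^ly(0)})$. Neither bound on $M$ depends on $t_1$. $\square$

*Proof of Lemma 4.4.* Fix $j\ne i$ and all coordinates outside $\{i,j\}$. Let $\bar\mu$ be the conditional law of $(x_i,x_j)$, and let $p$ be the product of its two marginals.

By A3(i), the density of $\bar\mu$ with respect to $p$ lies in $[e^{-\kappa_{ij}},e^{\kappa_{ij}}]$. The Markov kernels $E_iE_j$ and $E_jE_i$ have densities in $[e^{-2\kappa_{ij}},e^{2\kappa_{ij}}]$. Therefore
$$|(E_iE_j-E_jE_i)u|\le2\sinh(2\kappa_{ij})\sqrt{\operatorname{Var}_p(u)} .$$
Use the Efron–Stein inequality for $p$, and the fact that a variance is the minimum of the mean square deviation from a constant. This gives
$$\operatorname{Var}_p(u)\le p\big((\Delta_iu)^2+(\Delta_ju)^2\big)\le e^{\kappa}\,\bar\mu\big((\Delta_iu)^2+(\Delta_ju)^2\big).$$
The right-hand side does not depend on $x_i$. By (4.3),
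$$\sum_{j\ne i}\|\mathbf 1_B(E_iE_j-E_jE_i)u\|\le\sqrt{\mu(B)}\,s_i(u),\qquad s_i(u)=K\sum_{j\ne i}\kappa_{ij}\big(\|\Delta_iu\|+\|\Delta_ju\|\big).$$
The Cauchy–Schwarz inequality gives $\sum_is_i(u)^2\le K\mathcal D(u)$.

Finally,
$$\Delta_iu+\sum_{j\ne i}\Delta_j\Delta_iu=\Delta_i\mathcal Gu-\sum_{j\ne i}(E_iE_j-E_jE_i)u .$$
Take the scalar product with $\mathbf 1_B\Delta_iu$. For $j\ne i$, $\Delta_j$ is an orthogonal projection that commutes with multiplication by $\mathbf 1_B$. So the left-hand side becomes the square of the quantity to be bounded. The right-hand side is at most
$$\|\mathbf 1_B\Delta_iu\|\big(\|\mathbf 1_B\Delta_i\mathcal Gu\|+\sqrt{\mu(B)}\,s_i(u)\big),$$
and the lemma follows. $\square$

*Proof of Lemma 4.5.* Put $\mathcal N=I+\mathcal G$. By Cauchy–Schwarz, it suffices to prove
$$\sum_i\|\mathcal N^{-1/2}D_ig\|^2\le K\|g\|^2 .$$
Let $g_s=e^{-s\mathcal N}g$ and $h(s)=\langle g_s,\mathcal Ng_s\rangle^{1/2}$, so that $\int_0^\infty h^2=\|g\|^2/2$. Duhamel's formula reads
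$$e^{-s\mathcal N}D_ig=D_ig_s+\int_0^se^{-(s-z)\mathcal N}(\mathcal GA_i-A_i\mathcal G)g_z\,dz .$$
By (4.2), Proposition 4.1(a) for $\mathcal G$, and $\mathcal N\ge I$,
$$\Big(\sum_i\|e^{-s\mathcal N}D_ig\|^2\Big)^{1/2}\le Kh(s)+K\int_0^se^{-(s-z)}h(z)\,dz .$$
By Young's convolution inequality, the $L^2(ds)$ norm of the right-hand side is at most $K\|g\|$. It remains to note that $\|\mathcal N^{-1/2}F\|^2=2\int_0^\infty\|e^{-s\mathcal N}F\|^2ds$. $\square$

### 4.3 Proof of Theorem 3.5

The proofs of Theorems 3.2 and 3.3 used only A2, A3(i), A4, (4.1), Proposition 4.1 and the self-adjointness of $L$. We verify these for the diffusion. In this section $K$ may depend on $a,U,J,\ell,d$.

Let $h=d\pi_i^\theta/d\pi_0$. Given $\delta\le1/2$, we may choose $\eta_0$ so that $|h-1|\le\delta$ and A3(i) holds with $\kappa\le1/2$. Then A4 holds with $\gamma=1/2$ [16]. The first derivatives of $\log h$ are bounded.

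*The drift function.* Convexity and integrability give $U(u)\ge c_0(1+|u|)$ for some $c_0>0$. Convexity also gives $uU'(u)\ge U(u)-U(0)$, so that
$$\liminf_{|u|\to\infty}uU'(u)/U(u)\ge1 .$$
Choose $k$ with $2\vee2a<k<2a+2$, and put $V(u)=(1+u^2)^{k/2}$. Let $L_0=\partial^2-(1+2a)(U'/U)\partial$ be the generator without interaction. Then
$$L_0V\le kV^{1-2/k}\{k-1-(1+2a)uU'/U\}\le-4cV^{1-2/k}+b_0\mathbf 1_{\mathcal C}$$
for some $c,b_0>0$ and some compact interval $\mathcal C$.

Set $\phi(v)=cv^{1-2/k}$, so that $R(t)=(1+2ct/k)^{k/2}$. Since $k>2a$,
$$\beta(t)\le K\int\Big(1\wedge\frac{(1+|u|)^k}{(1+t)^{k/2}}\Big)\frac{du}{(1+|u|)^{1+2a}}\le K(1+t)^{-a}.$$
Take a probability $\nu=\chi\pi_0$, with $\chi$ smooth and supported in $\mathcal C$. Then A2 and (4.1) hold.

*Property (a).* The statement for $\mathcal G$ is unchanged. Let $L_j$ be the part of $L$ that acts on $x_j$. For $j\ne i$, only its first-order coefficient depends on $x_i$, so
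$$|(L_jA_i-A_iL_j)F|\le K\mathbf 1_{\{|i-j|\le\ell\}}A_i|\partial_jF| .$$
Integration by parts gives
$$|A_iL_iF|=\Big|\int(\chi\,\partial_i\log h-\chi')\,\partial_iF\,d\pi_0\Big|\le KE_i|\partial_iF| .$$
This proves (a) for smooth compactly supported $F$.

The operator $A_i$ and its adjoint $(\chi/h)E_i$ are bounded on the form domain $H^1(\mu)$. The commutator identity therefore extends to $H^1(\mu)$ in the weak sense, and $A_i$ preserves the domain of $L$. This justifies Duhamel's formula in Lemma 4.2.

*Property (b).* Integration by parts gives $\pi_0(-g^2L_0V/V)\le\pi_0(g'^2)$. Together with the Poincaré inequality on $\mathcal C$, this yields
$$\pi_0\big((g-\nu(g))^2\phi(V)/V\big)\le K\pi_0(g'^2).$$
Since $|h-1|\le1/2$, (b) follows.

*Property (c).* Put $W=V_i\wedge v$. The coordinates $j\ne i$ contribute $-2\mu(W(\partial_jF)^2)\le0$. For fixed $\theta$, coordinate $i$ contributes
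$$-2\int h\,(WF'^2+W'FF')\,d\pi_0 . \tag{4.11}$$
Integrate by parts on the interval $\{V<v\}$. The boundary terms are non-positive, so
$$-2\int W'FF'\,d\pi_0\le\int_{\{V<v\}}F^2L_0V\,d\pi_0 .$$
Moreover,
$$2\delta|W'FF'|\le WF'^2+\delta^2k^2V^{1-2/k}\mathbf 1_{\{V<v\}}F^2 .$$
Choose $\delta\le1/2$ with $\delta^2k^2\le2c$. Then (4.11) is at most
$$\int\big\{b_0\mathbf 1_{\mathcal C}-2\phi(V)\mathbf 1_{\{V<v\}}\big\}F^2\,d\pi_0 ,$$
which gives (c) with $b=2b_0$. The finite-volume bound now follows as in the proof of Theorem 3.1.

*Infinite volume.* For the stated functions $f$, the finite-volume functions $\mathbf P_tf$ converge uniformly along increasing cubes [14, Proposition 11]. Under Dobrushin's condition, the finite-volume measures converge on bounded local functions. Hence the variances converge, and the bound passes to the limit.

*Optimality.* Let $U(u)=\sqrt{1+u^2}$ and $t\ge1$. Let $\psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $f(x)=\psi(x_i/\sqrt t)$. Then
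$$\mathcal I(f)\le1,\qquad\operatorname{Var}_\mu(f)\ge K^{-1}t^{-a},\qquad\mathcal E(f)\le Kt^{-a-1}.$$
Jensen's inequality for the spectral measure of $f$ gives
$$\operatorname{Var}_\mu(\mathbf P_tf)\ge\operatorname{Var}_\mu(f)\exp\{-2t\,\mathcal E(f)/\operatorname{Var}_\mu(f)\}\ge K^{-1}t^{-a}.\qquad\square$$
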